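# Approximating the Few Highest Betweenness Centralities of Any Sparse Graph in Truly Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Riondato and Kornaropoulos gave a sampling algorithm that finds the $K$ vertices of highest betweenness and estimates their betweenness with relative error $\varepsilon$. Its cost grows as the $K$-th largest value shrinks, and in the worst case it is no faster than exact computation. We remove this dependence for small $K$. Consider any directed or undirected graph with $n$ vertices, $m\ge n$ edges and positive weights, and let $K=o(\log n)$. Our randomized algorithm solves the problem with $n^{o(1)}(m^{3/2}+m(n/\varepsilon)^{2/3})$ arithmetic operations, however small the centralities are and however many shortest paths are tied. On graphs of bounded degeneracy the bound is $n^{3/2+o(1)}/\varepsilon$.

Two reductions limit further progress. An exponent below $3/2$, even for $K=1$ on connected unweighted graphs of bounded degeneracy, would give truly subcubic triangle detection through a combinatorial reduction. A truly subquadratic bound with polynomial dependence on $K$ would refute the Orthogonal Vectors hypothesis in moderate dimension.

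## 1 Introduction

The betweenness $B(v)$ of a vertex $v$ counts the pairs of vertices whose shortest paths pass through $v$, with tied paths sharing the credit. It is most often computed in order to identify a few leading vertices. The exact algorithm of Brandes [8] performs one shortest-path search per vertex, so it takes quadratic time even on sparse graphs.

Sampling gives an additive error of $\varepsilon n^2$ much faster. That error can exceed every value in the graph, however, and then it says nothing about which vertices lead. Riondato and Kornaropoulos [19] therefore gave a second algorithm, with a *relative* guarantee for the top $K$ vertices. If the $K$-th largest betweenness is $\beta$, its sample size is at least of order $n^2/(\varepsilon^2\beta)$, and each sample requires a search. For $\beta\approx n$ this is already as many searches as the exact algorithm performs, and $\beta$ can be far smaller. There is also reason to suspect that nothing better is possible: approximating the betweenness of one prescribed vertex of a sparse weighted graph is as hard as the Orthogonal Vectors problem [1].

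**Our contributions.** We show that the few most central vertices are easier to handle than a prescribed vertex. For $K=o(\log n)$ we solve the top-$K$ problem with high probability within the following bounds, counting arithmetic operations at unit cost.

| Graphs (positive weights, directed or not) | Time |
|---|---|
| all | $n^{o(1)}\big(m^{3/2}+m(n/\varepsilon)^{2/3}\big)$ |
| degeneracy $n^{o(1)}$ | $n^{3/2+o(1)}/\varepsilon$ |

For constant $\varepsilon$ the first bound is at most $m^{5/3+o(1)}$. To our knowledge, no truly subquadratic worst-case bound has been published, even for $K=1$. The algorithm in fact gives relative error $\varepsilon$ for every vertex whose betweenness is at least the mean that remains after the $K-1$ largest values are replaced by zero (Theorem 1).

The exponent $3/2$ cannot be lowered without detecting triangles in truly subcubic time (Theorem 2). It is therefore optimal among combinatorial algorithms, under the combinatorial Boolean matrix multiplication conjecture. Our dependence on $K$ is exponential, and under the Orthogonal Vectors hypothesis in moderate dimension it cannot be made polynomial (Theorem 3).

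The main idea is that small centralities, which make sampling expensive, make searching cheap. If all vertices outside a small set $H$ have low betweenness, then for most connected pairs every shortest path has its whole interior in $H$. We show how to account for those pairs exactly without visiting them. As the target scale decreases, the number of samples rises and the cost of a sample falls, and their product stays subquadratic.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 develops the faster search, and Section 5 uses it in the approximation algorithm. Section 6 contains the reductions.

## 2 Related work

Brandes and Pich [9] estimate betweenness from random sources. Bader et al. [5] sample sources adaptively and obtain relative guarantees for vertices of high centrality. Riondato and Kornaropoulos [19] sample single paths and bound the sample size through the VC-dimension. ABRA [20], KADABRA [7] and SILVAN [18] use progressive sampling, and each has a top-$K$ version. These four methods draw uniform pairs of vertices. When shortest paths are unique, about $n^2/B(v)$ such pairs are needed before $v$ is seen at all. Bidirectional search makes each sample cheap in several random graph models [7], but that analysis does not cover all graphs.

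Kintali [15] asked whether the betweenness of even the top $k$ vertices can be computed or approximated in $o(mn)$ time. We answer this for constant relative error, $k=o(\log n)$ and $m\le n^{2-\Omega(1)}$.

Quadratic conditional lower bounds for a prescribed vertex are due to Borassi, Crescenzi and Habib [6] and to Abboud, Grandoni and Vassilevska Williams [1]. Dahlgaard and Evald [12] treat exact computation at constant degree. Our Theorem 3 is a simple adaptation of these reductions. The strategy of sampling when witnesses are numerous and listing them when they are few also appears in [1]. Several standard hardness hypotheses were refuted in 2026 (see [4, 16]), so we state our lower bounds as explicit reductions.

We borrow three techniques. Cabello and Knauer [11] use orthogonal range searching to aggregate distances across a small separator; see also [2, 10]. Our set $H$ need not separate the graph, and we must count tied paths that partly avoid it. Cutting a search short where a landmark offers a better route is the idea of pruned landmark labeling [3]. Finally, the estimator of Section 5.1 is an instance of the Hoeffding decomposition [14], or of Boolean-sum interpolation [13], and we use it only as a tool.

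## 3 Preliminaries

### 3.1 Graphs and betweenness centrality

Let $G=(V,E)$ be a directed graph with positive weights $w$ and without loops or parallel edges. An undirected edge is treated as two opposite edges. Put $n=|V|\ge2$ and $m=\max\{|E|,n\}$. The *degeneracy* $\kappa$ is the least positive integer such that every nonempty subgraph has a vertex with at most $\kappa$ neighbors, ignoring directions. As in the usual analysis of Brandes's algorithm, arithmetic on distances, path counts and their ratios takes unit time.

Let $d_{st}$ be the distance from $s$ to $t$, and let $\sigma_{st}$ be the number of shortest $s$–$t$ paths, with $\sigma_{ss}=1$. Let $\sigma_{st}(v)$ count those that have $v$ as an internal vertex. For $S,T\subseteq V$ define

$$B_{S,T}(v)=\sum_{s\in S}\sum_{t\in T}\frac{\sigma_{st}(v)}{\sigma_{st}},$$

where unreachable pairs contribute zero. The *betweenness* of $v$ is $B(v)=B_{V,V}(v)$. The value used in [19] is $B(v)/(n(n-1))$, which has the same relative errors. Number the vertices so that $B(v_1)\ge\dots\ge B(v_n)$.

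**Definition 1.** A *top-$K$ $\varepsilon$-approximation* is a vector $\tilde B$ such that

$$|\tilde B(v)-B(v)|\le\varepsilon\max\{B(v),B(v_K)\}\qquad\text{for all }v\in V.$$

Such a vector provides the output sought in [19]. Write $\beta=B(v_K)$. The $K$-th largest estimate $\tilde\beta$ lies in $[(1-\varepsilon)\beta,(1+\varepsilon)\beta]$. Hence the set

$$\Big\{v:\tilde B(v)\ge\tfrac{1-\varepsilon}{1+\varepsilon}\,\tilde\beta\Big\}$$

contains every vertex with $B(v)\ge\beta$. Each of its members has $\tilde B(v)\ge(1-3\varepsilon)\beta$, and so $B(v)\ge(1-4\varepsilon)\beta$. For $\varepsilon\le1/8$, every member is therefore estimated with relative error at most $2\varepsilon$.

Given a set $H\subseteq V$ of *hubs*, call a path *free* if it is a shortest path of $G$ and has no internal vertex in $H$. Let $\tau_{st}$ and $\tau_{st}(v)$ be the analogues of $\sigma_{st}$ and $\sigma_{st}(v)$ for free paths. We use Brandes's accumulation [8] in the following form.

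**Lemma 1.** *Given a vertex $r$ and numbers $x(t)$, one can compute in $O(m\log n)$ time all values $d_{rt},\sigma_{rt},\tau_{rt}$ and, for all $v$, the sums $\sum_t x(t)\sigma_{rt}(v)$ and $\sum_t x(t)\tau_{rt}(v)$. The same holds for paths that end at $r$.*

*Proof.* Run Dijkstra's algorithm, and call an edge $(u,t)$ *tight* if $d_{ru}+w(u,t)=d_{rt}<\infty$. The shortest paths from $r$ are the paths from $r$ in the acyclic graph of tight edges. Count them in topological order. In the reverse order compute

$$g(u)=\sum_{(u,t)\text{ tight}}\big(x(t)+g(t)\big).\tag{1}$$

Then $g(u)$ is the sum of $x$ over the last vertices of all nonempty tight paths from $u$. The first required sum is thus $\sigma_{rv}g(v)$ for $v\ne r$, and zero for $v=r$. For free paths, first delete the tight edges that leave $H\setminus\{r\}$. For paths that end at $r$, reverse $G$. ∎

We call one application of Lemma 1 a *full search*. A constant number of full searches gives $B_{\{r\},T}$ or $B_{S,\{r\}}$.

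### 3.2 Orthogonal range searching

Let $L=\lceil\log_2n\rceil$.

**Lemma 2** (Monier [17]; see [10, Lemma 2]). *A range tree on $N\le n$ points in dimension $k\ge1$ can be built in time $O\big(Nk\binom{k+L}{k}\big)$. It counts the points in an axis-parallel box in time $O\big(2^k\binom{k+L}{k}\big)$.*

A query decomposes its answer into disjoint subtrees, so the points can also be listed at constant extra cost each. Replacing coordinates by ranks accommodates repeated or infinite coordinates and strict inequalities. This adds $O(k\log n)$ time per point and per query.

Define

$$\Lambda_k=4^k\binom{k+L}{k}.$$

For $x>0$ we have $\binom{k+L}{k}x^k\le(1+x)^{k+L}$. Taking $x=2^\eta-1$ gives

$$\Lambda_k\le 2^{O_\eta(k)}(2n)^{\eta}\qquad\text{for every }\eta>0.\tag{2}$$

Thus $\Lambda_k=n^{o(1)}$ for $k=o(\log n)$. For constant $k$ it is polylogarithmic. The notation $\tilde O$ hides factors polynomial in $k+1$, $\log n$ and $\log(2/\delta)$, where $\delta$ is the failure probability.

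## 4 Shortest paths around a few hubs

Fix $H\subseteq V$ with $|H|\le k$. We compute $B_{S,T}$ exactly, at a cost governed by the following pairs.

**Definition 2.** A pair $(s,t)$ of distinct vertices is *special* if $(s,t)\in E$, or if some shortest $s$–$t$ path has an internal vertex outside $H$. Let $e_s$ be the number of special pairs with source $s$.

A single path may carry an exponentially small share of a pair's credit. Nevertheless, low betweenness outside $H$ forces the special pairs to be few.

**Lemma 3.** $\displaystyle\sum_s e_s\le m+(2^k+1)\sum_{v\notin H}B(v).$

*Proof.* A shortest path from $s$ visits its vertices in order of strictly increasing distance, so its vertex set determines it. At most $2^k$ shortest $s$–$t$ paths therefore have their interior in $H$. If any other shortest $s$–$t$ path exists, the other paths make up a fraction at least $1/(2^k+1)$ of all of them. The pair then contributes at least this amount to $\sum_{v\notin H}B(v)$. The remaining special pairs are edges. ∎

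We classify the paths that are not free by their last hub. For $h\in H$ and $t\notin H$, put $\ell_{ht}=d_{ht}$ if $\tau_{ht}>0$, and $\ell_{ht}=\infty$ otherwise. For $s,t\notin H$ define

$$D_s(t)=\min_{h\in H}\,(d_{sh}+\ell_{ht}),\qquad Y_s=\{u\notin H:\tau_{su}>0\}.$$

An empty minimum is $\infty$. Clearly $D_s(t)\ge d_{st}$. When $D_s(t)$ is finite, let $J_s(t)$ be the set of hubs that attain it. Say that $t$ is *covered* (for $s$) if $D_s(t)=d_{st}<\infty$.

The set $Y_s$ contains $s$. A nonempty free path is either one edge or has an internal vertex outside $H$, so $|Y_s|\le1+e_s$.

**Lemma 4.** *Let $s,t\notin H$.*

1. *Some shortest $s$–$t$ path is not free if and only if $t$ is covered. In that case the shortest paths that are not free are exactly the concatenations of a shortest $s$–$h$ path and a free $h$–$t$ path with $h\in J_s(t)$. Each arises once.*
2. *If $u\in Y_s$, $(u,t)\in E$ and $d_{su}+w(u,t)\le D_s(t)$, then $t\in Y_s$.*

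*Proof.* Splitting a shortest path that is not free at its last hub $h$ gives $d_{st}=d_{sh}+\ell_{ht}$. So $t$ is covered and $h\in J_s(t)$. Conversely, if $t$ is covered, each of the stated concatenations has weight $d_{st}$. It is a simple path because weights are positive, and its last hub is $h$.

For the second part, $t$ is reachable from $s$. If $d_{st}<D_s(t)$, all shortest $s$–$t$ paths are free by the first part. Otherwise $d_{su}+w(u,t)=d_{st}$, and a free path to $u$ extends to a free path to $t$. ∎

Writing $[\cdot]$ for an indicator, the first part gives

$$\sigma_{st}=\tau_{st}+[t\text{ covered}]\sum_{h\in J_s(t)}\sigma_{sh}\tau_{ht}.\tag{3}$$

The second part lets a search stay inside $Y_s$. A small set can still span many edges, so we set the dense part of the graph aside. Fix $\Delta\ge1$ and repeatedly delete a vertex that has at most $\Delta$ remaining neighbors. Let $C$ be the set that is left. It can be found in linear time and has three properties:

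- $|C|\le2m/\Delta$.
- $C=\emptyset$ if $\Delta\ge\kappa$.
- Every $Y\subseteq V$ spans at most $2\Delta|Y|$ edges that have an end outside $C$. To see this, charge each such edge to the end deleted first.

**Lemma 5.** *Given $H$ and $S,T\subseteq V$, the values $B_{S,T}(v)$ for all $v\in V$ can be computed deterministically in time*

$$\tilde O\Big(|C|\,m+\Lambda_k m+\Lambda_k\Delta\sum_{s\in S}(1+e_s)\Big).$$

*Proof.* Run full searches from and to every vertex of $C\cup H$, and store the distances and path counts. These searches also account for all pairs with an end in $C\cup H$. We may therefore assume that $S$ and $T$ avoid $C\cup H$. Steps 1–3 below are performed for each $s\in S$, using range trees that are built only once. Step 4 is performed once.

*Step 1: finding $Y_s$.* Let $G_s$ have vertex set $Y_s$ and all edges $(u,t)$ such that

$$u\in Y_s,\qquad t\notin C\cup H,\qquad d_{su}+w(u,t)\le D_s(t).$$

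Their heads lie in $Y_s$ by Lemma 4. Hence $G_s$ has at most $2\Delta|Y_s|$ edges. The last condition is equivalent to

$$\ell_{ht}-w(u,t)\ge d_{su}-d_{sh}\qquad\text{for all }h\in H.$$

The left side does not depend on $s$. For each $u$, we build a range tree on the points $(\ell_{ht}-w(u,t))_{h\in H}$, one for each out-neighbor $t\notin C\cup H$. Once $d_{su}$ is known, one query lists the edges of $G_s$ that leave $u$. If $H=\emptyset$, we simply list all these out-neighbors.

The stored tables give $Y_s\cap C$, together with $d_{sc}$ and $\tau_{sc}$ for its members. Run Dijkstra's algorithm on $G_s$, starting from $s$ with label $0$ and from each $c\in Y_s\cap C$ with label $d_{sc}$.

Every $t\in Y_s$ has a free path from $s$. That path lies in $Y_s$, and its part after the last vertex of $C\cup\{s\}$ consists of edges of $G_s$. So Dijkstra's algorithm extracts every $t\in Y_s$ with label $d_{st}$. In particular, the edges leaving a vertex can be generated at the moment it is extracted.

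For $t\in Y_s\setminus(C\cup\{s\})$, the count $\tau_{st}$ is the sum of $\tau_{su}$ over the tight edges $(u,t)$ of $G_s$. Equation (3) then gives $\sigma_{st}$ for all $t\in Y_s$.

*Step 2: free paths.* Put $x(t)=[t\in T]/\sigma_{st}$ on $Y_s$, and compute $g_s$ by recurrence (1) on the tight edges of $G_s$. Then

$$\sum_{t\in T\cap Y_s}\frac{\tau_{st}(v)}{\sigma_{st}}
=[v\in Y_s\setminus\{s\}]\,\tau_{sv}\,g_s(v)+\sum_{c\in Y_s\cap C}\tau_{sc}(v)\,g_s(c).\tag{4}$$

The first term accounts for the free paths on which no vertex of $C$ follows $v$. The second accounts for the others, split at their last vertex $c\in C$. We add the first term to the output now, and store the numbers $g_s(c)$ for Step 4.

*Step 3: paths through hubs.* By Lemma 4, the paths that are not free contribute

$$\sum_{h\in H}\sum_{s\in S}\alpha(s,h)\big(\sigma_{sh}(v)+[v=h]\sigma_{sh}\big)+\sum_{h\in H}\sum_{t\in T}\gamma(h,t)\,\tau_{ht}(v)\tag{5}$$

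to $B_{S,T}(v)$, where

$$\alpha(s,h)=\sum_t\frac{\tau_{ht}}{\sigma_{st}},\qquad\gamma(h,t)=\sum_s\frac{\sigma_{sh}}{\sigma_{st}}.$$

These two sums are restricted to $(s,t)\in S\times T$ with $t$ covered for $s$ and $h\in J_s(t)$. Call $(h,t)$ *long* if some free $h$–$t$ path has an internal vertex. This holds exactly when $\tau_{ht}$ exceeds the number (zero or one) of shortest $h$–$t$ paths with a single edge. We need $\gamma(h,t)$ only for long pairs, because otherwise $\tau_{ht}(v)=0$ for all $v$.

For each nonempty $J\subseteq H$, fix $h_J\in J$ and consider the targets $t\in T$ with $\ell_{ht}<\infty$ for all $h\in J$. Call such a target *$J$-long* if $(h,t)$ is long for some $h\in J$, and *$J$-short* otherwise. Build one range tree for each of these two classes, representing $t$ by $(\ell_{ht}-\ell_{h_Jt})_{h\in H}$.

The set $J$ can equal $J_s(t)$ only if $d_{sh}<\infty$ for all $h\in J$. For such $J$, the condition $J_s(t)=J$ says that

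$$\ell_{ht}-\ell_{h_Jt}=d_{sh_J}-d_{sh}\quad(h\in J),\qquad
\ell_{ht}-\ell_{h_Jt}>d_{sh_J}-d_{sh}\quad(h\in H\setminus J).$$

This is a box. We *list* the $J$-long targets in it and *count* the $J$-short ones.

A listed target $t\notin Y_s$ is reachable from $s$ and has no free path, so it is covered. Since it is $J_s(t)$-long, Lemma 4 gives a shortest $s$–$t$ path with an internal vertex outside $H$. Thus $(s,t)$ is special for every listed $t\ne s$, and at most $1+e_s$ targets are listed over all $J$.

Treat each target that is listed or lies in $T\cap Y_s$ individually. In $O(k+1)$ time we find $J_s(t)$, decide whether $t$ is covered, evaluate (3), and add its terms to $\alpha$ and $\gamma$. This includes every term of $\gamma(h,t)$ for long $(h,t)$.

Every remaining target with $J_s(t)=J$ is $J$-short and lies outside $Y_s$. It is therefore covered, with $\tau_{st}=0$ and $\tau_{ht}=1$ for all $h\in J$. By (3), all these targets have the same path count $\sum_{h\in J}\sigma_{sh}$. Their number $N_J$ is the result of the counting query, minus the number of $J$-short targets $t\in T\cap Y_s$ with $J_s(t)=J$. We add $N_J/\sum_{h'\in J}\sigma_{sh'}$ to $\alpha(s,h)$ for each $h\in J$.

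*Step 4: deferred sums.* For each $c\in C\setminus H$, one full search toward $c$ sums its terms in (4) over all $s\in S$. For each $h\in H$, two full searches evaluate its terms in (5).

*Running time.* The full searches and the scans of the stored tables take $\tilde O((|C|+k)m)$ time. Building the range trees takes $\tilde O(\Lambda_km)$ time. For a source $s$ we make $|Y_s|$ queries in Step 1 and at most $2^{k+1}$ in Step 3. We also process at most $2\Delta|Y_s|$ edges and $O(1+e_s)$ individual targets. Lemma 2 and $|Y_s|\le1+e_s$ give the stated bound. ∎

Lemma 5 is correct for every $H$. The choice of $H$ affects only its running time.

## 5 Algorithms

### 5.1 Approximation at a given scale

Fix $\varepsilon\in(0,1/2]$ and a scale $z>0$, and put

$$p=\min\Big\{1,\frac{4}{\varepsilon\sqrt z}\Big\}.$$

A *trial* draws independent sets $S,T\subseteq V$, each containing every vertex independently with probability $p$. It returns

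$$Z(v)=\frac{B_{S,V}(v)}{p}+\frac{B_{V,T}(v)}{p}-\frac{B_{S,T}(v)}{p^2}.$$

**Lemma 6.** *For each $v$ we have $\Pr\big(|Z(v)-B(v)|>\varepsilon\sqrt{zB(v)}\big)\le1/16$. If $p=1$, then $Z=B$.*

*Proof.* Let $\xi_s=1-[s\in S]/p$ and $\zeta_t=1-[t\in T]/p$. Let $f_{st}\in[0,1]$ be the contribution of $(s,t)$ to $B(v)$. Then

$$B(v)-Z(v)=\sum_{s,t}f_{st}\,\xi_s\zeta_t.$$

This vanishes if $p=1$ or $B(v)=0$. The variables $\xi_s,\zeta_t$ are independent, with mean zero and variance at most $1/p$. So the products $\xi_s\zeta_t$ are pairwise orthogonal, and

$$\mathbb E\,(B(v)-Z(v))^2\le p^{-2}\sum_{s,t}f_{st}^2\le B(v)/p^2.$$

Apply Chebyshev's inequality. ∎

A trial can be evaluated in two ways. The first uses full searches from the vertices of $S$ and toward those of $T$. The second uses Lemma 5 three times, on the reversed graph in the case of $B_{V,T}$. We alternate steps of the two methods and stop when either finishes. Define

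$$W=|C|\,m+\Lambda_k\Big(\Delta m+\frac{n\sqrt{\Delta m}}{\varepsilon}\Big).$$

This quantity does not depend on $z$.

**Lemma 7.** *Suppose that $|H|\le k$ and*

$$\sum_{v\notin H}B(v)\le6nz.\tag{6}$$

*Then a trial takes expected time $\tilde O(W)$.*

*Proof.* The first method takes expected time $\tilde O(m+pnm)$. By Lemma 3 and (6),

$$\mathbb E\sum_{s\in S}(1+e_s)=O(m+2^kpnz).$$

Reversing the graph changes neither $B$ nor $C$, so the same bound holds for $T$. Since $2^k\le\Lambda_k$, the second method takes expected time

$$\tilde O\big(|C|m+\Lambda_k\Delta m+\Lambda_k^2\Delta pnz\big).$$

The expectation of a minimum is at most the minimum of the expectations. Bounding a minimum by the geometric mean gives

$$\min\{pnm,\ \Lambda_k^2\Delta pnz\}\le\Lambda_k\,p\sqrt z\;n\sqrt{\Delta m}\le\frac{4\Lambda_k\,n\sqrt{\Delta m}}{\varepsilon}.\qquad∎$$

### 5.2 Approximation of the top-$K$ vertices

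Neither the right scale nor a good hub set is known in advance. We lower the scale gradually and let the estimates at each scale choose the hubs for the next.

**Algorithm 1.** Input: $G$, an integer $0\le k<n$, and parameters $\varepsilon,\delta,\Delta$.

1. Compute $C$. Set $z\leftarrow n^2$ and $H\leftarrow\emptyset$. Let $R$ be the least odd integer that is at least $8\ln(n(2L+1)/\delta)$.
2. Run $R$ independent trials at scale $z$ with hub set $H$. Abort any trial that exceeds eight times the time bound of Lemma 7, and let it return the zero vector. Let $\tilde B$ be the coordinatewise median.
3. Let $H'$ consist of $k$ vertices with the largest values of $\tilde B$.
4. If $p=1$ or $\sum_{v\notin H'}\tilde B(v)\ge2nz$, return $\tilde B$.
5. Set $H\leftarrow H'$ and $z\leftarrow z/2$, and go to line 2.

The accuracy is expressed through the trimmed mean

$$\mu_k=\frac1n\sum_{i>k}B(v_i).$$

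**Theorem 1.** *Let $G$ be a directed or undirected graph with positive weights and degeneracy $\kappa$. Let $0\le k<n$, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$. In time*

$$\tilde O\left(\Lambda_k\cdot\min\Big\{\kappa m+\frac{n\sqrt{\kappa m}}{\varepsilon},\ \ m^{3/2}+m\Big(\frac n\varepsilon\Big)^{2/3}\Big\}\right)$$

*one can compute estimates that, with probability at least $1-\delta$, satisfy*

$$|\tilde B(v)-B(v)|\le\varepsilon\sqrt{\mu_k\,B(v)}\qquad\text{for all }v\in V.$$

*Proof.* Algorithm 1 has at most $2L+1$ rounds, because $p=1$ once $z\le1$. Condition (6) holds in the first round, since $B(v)\le n^2$.

Condition on the past, and consider a round in which (6) holds. By Markov's inequality, a trial is aborted with probability at most $1/8$. For fixed $v$, Lemma 6 then shows that the value returned by a trial has error greater than $\varepsilon\sqrt{zB(v)}$ with probability less than $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-R/8}$. So, except with probability $\delta/(2L+1)$,

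$$|\tilde B(v)-B(v)|\le\varepsilon\sqrt{zB(v)}\le\tfrac14\big(z+B(v)\big)\qquad\text{for all }v.\tag{7}$$

Assume (7). There are three cases.

If $p=1$, the trials are deterministic and finish within the time limit, so the output is exact.

Suppose that the algorithm stops through the other test in line 4. The set $H'$ minimizes the sum of $\tilde B$ outside a set of size $k$. Hence

$$2nz\le\sum_{i>k}\tilde B(v_i)\le\tfrac54n\mu_k+\tfrac14nz.$$

This gives $z\le\mu_k$, and (7) is the required guarantee.

If the algorithm continues, then

$$\tfrac34\sum_{v\notin H'}B(v)-\tfrac14nz\le\sum_{v\notin H'}\tilde B(v)<2nz.$$

So $\sum_{v\notin H'}B(v)<3nz$, which is (6) for the next round. A union bound over the rounds proves correctness.

Because of the time limit, every execution takes time $\tilde O(W)$. The choice $\Delta=\kappa$ gives $C=\emptyset$ and the first bound. For the second, choose

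$$\Delta=\min\big\{\sqrt m,\ m(\varepsilon/n)^{2/3}\big\}.$$

If $\Delta\ge1$, then

$$|C|m\le\frac{2m^2}{\Delta}\le2m^{3/2}+2m\Big(\frac n\varepsilon\Big)^{2/3},\qquad
\Delta m\le m^{3/2},\qquad
\frac{n\sqrt{\Delta m}}{\varepsilon}\le m\Big(\frac n\varepsilon\Big)^{2/3}.$$

If $\Delta<1$, then $m(n/\varepsilon)^{2/3}>m^2\ge mn$, and we run the exact algorithm instead. ∎

**Corollary 1.** *For $K=o(\log n)$ and $\varepsilon\in(0,1/2]$, a top-$K$ $\varepsilon$-approximation can be computed with probability at least $1-1/n$ in time*

$$n^{o(1)}\big(m^{3/2}+m(n/\varepsilon)^{2/3}\big).$$

*If $\kappa=n^{o(1)}$, the time is $n^{3/2+o(1)}/\varepsilon$. Moreover, there is an absolute constant $c>0$ such that time $O(m^{1.9})$ suffices for constant $\varepsilon$ and all $K\le c\log n$.*

*Proof.* Apply Theorem 1 with $k=K-1$. Since $\mu_{K-1}\le B(v_K)$, its guarantee implies Definition 1. The time bounds follow from (2) and $n\le m\le2\kappa n$. For the last one, take $\eta=0.1$ in (2) and choose $c$ so that $\Lambda_k=O(n^{0.2})$. ∎

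### 5.3 Discussion

The parameter $k$ counts the outliers that are set aside. It does not limit the number of vertices that are estimated well. Theorem 1 gives relative error $\varepsilon$ for every vertex with $B(v)\ge\mu_k$, so one run solves the top-$K$ problem for every $K$ with $B(v_K)\ge\mu_k$. With $k=0$ no range searching is needed, and the guarantee covers every vertex of at least average betweenness.

## 6 Tightness

### 6.1 The exponent 3/2

**Theorem 2.** *Let $\theta\ge1$. Suppose that an algorithm estimates $\max_vB(v)$ within some constant factor, with probability at least $2/3$, in time $O(n^\theta)$ on connected, undirected, unweighted graphs of degeneracy at most $2$. Then a triangle in an $N$-vertex graph can be detected, with bounded error, in time $N^{2\theta}\log^{O(1)}N$.*

The reduction only constructs graphs and calls the assumed algorithm. Truly subcubic combinatorial triangle detection is equivalent to truly subcubic combinatorial Boolean matrix multiplication [22]. This is the sense in which the exponent $3/2$ in Corollary 1 is optimal.

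*Proof.* After padding, let the input $\Gamma$ have vertex set $\{0,1\}^q$, with $q$ large. Let $g\le q$ be chosen later, and put $r=2q+g$. We first build a weighted undirected graph with two parts. In the *main part*, a triangle channels many pairs through one vertex. The *backbone* carries most other pairs and spreads them evenly.

*The main part.* For each *level* $\lambda\in\{-r,\dots,r\}$ there is a vertex $(\lambda,x)$ for every bit string $x$ of length $\max\{2q,|\lambda|\}$. For $1\le\lambda\le r$, join $(\lambda,x)$ to $(\lambda-1,y)$ if $x$ and $y$ agree outside position $\lambda$. For $\lambda>2q$ this means that $x$ extends $y$ by one bit. Join $(-\lambda,x)$ to $(-\lambda+1,y)$ by the same rule, except that for $\lambda=1$ the two halves of $y$ are exchanged before the comparison. Each vertex has at most two neighbors in each adjacent level.

To *switch off* a vertex is to delete its main edges. Switch off every vertex of levels $-q$, $0$ and $q$ whose two halves are not adjacent in $\Gamma$. Later we switch off further vertices of level $0$.

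A main path is *monotone* if its levels are strictly monotone. A monotone path from level $-q$ to level $q$ passes through vertices

$$(-q,ab),\qquad(0,bc),\qquad(q,a'c),$$

where $ab$, $bc$ and $a'c$ are edges of $\Gamma$. If $a=a'$, they form a triangle.

The *label* of $(\lambda,x)$ consists of the first $\min\{|\lambda|,q\}$ bits of $x$. A main edge leading away from level $0$ extends or preserves the label. A vertex of negative level and one of positive level *clash* if their labels differ in a position where both are defined.

*The backbone.* There is a *port* of height $\lambda$ for each level $\lambda$. There is also a port $(i,b)$ of height $0$ for each $1\le i\le q$ and $b\in\{0,1\}$. A vertex of negative level *fits* $(i,b)$ if its label has an $i$-th bit equal to $b$. A vertex of positive level fits $(i,b)$ if its label has an $i$-th bit equal to $1-b$. There are no other fits. Thus vertices on opposite sides of level $0$ clash exactly when they fit a common port.

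Give the main vertices $u$ distinct addresses $\varphi(u)\in\{0,1\}^\rho$, with $\rho$ as small as possible. Then $2^\rho=O(r2^r)$. Put

$$P=2r(\rho+1)+1,\qquad U=3P.$$

The backbone vertices are the pairs $(\pi,\omega)$ of a port $\pi$ and a string $\omega\in\{0,1\}^\rho$. Writing $\lambda(\cdot)$ for both levels and heights, the edges and weights are as follows.

| Edge | Weight |
|---|---|
| main edge | $U+\rho+1$ |
| $(\pi,\omega)$ to $(\pi,\omega')$, where $\omega,\omega'$ differ in one bit | $1$ |
| $(\pi,\omega)$ to $(\pi',\omega)$, where $\pi\ne\pi'$ | $U\lvert\lambda(\pi)-\lambda(\pi')\rvert+P$ |
| *link* from a main vertex $u$ to $(\pi,\varphi(u))$, for every $\pi$ | $U\lvert\lambda(u)-\lambda(\pi)\rvert+2P\,[u\text{ does not fit }\pi]$ |

The graph is connected and has $2^rq^{O(1)}$ vertices. Its degrees and weights are $q^{O(1)}$.

**Claim 1.** *A shortest path with an internal main vertex lies in the main part, is monotone, and has ends that do not clash.*

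Let $u$ be an internal main vertex. Suppose that both path edges at $u$ are links, to ports $\pi$ and $\pi'$. If $u$ fits both ports, these have height $0$ and the links weigh at least $2U$ together. Otherwise the links weigh at least $U|\lambda(\pi)-\lambda(\pi')|+2P$. In both cases the direct backbone edge is shorter.

Suppose next that the path uses a main edge $u'u$ and the link from $u$ to port $\pi$. The link from $u'$ to $\pi$ weighs at most $U$ more than the link from $u$. This is immediate unless $u$ fits $\pi$ and $u'$ does not. In that case $u'$ is nearer to level $0$, and the difference is $2P-U<0$. So the link from $u'$, followed by at most $\rho$ unit edges, is shorter than the two edges of the path.

Both path edges at every internal main vertex are therefore main edges, and the whole path lies in the main part. Let its ends have levels $\lambda$ and $\lambda'$. If it is not monotone, it weighs more than $U|\lambda-\lambda'|+2U+\rho$. The route through the port of level $\lambda$ weighs at most $U|\lambda-\lambda'|+4P+\rho$, which is less. If the ends clash, the route through a port that both fit weighs at most $U|\lambda-\lambda'|+\rho$, again less than the main path. This proves the claim.

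We shall use the following observation twice.

(∗) Choose a uniform shortest $s$–$t$ path, and condition on its initial segment up to a vertex $u$ and its final segment from a vertex $u'$. The part in between is then a uniform shortest $u$–$u'$ path.

**Claim 2.** *If $\Gamma$ has no triangle, every vertex has betweenness at most $2^rq^{O(1)}$.*

For a main vertex $v$, fix the levels of the two ends, and count the monotone paths through $v$ whose ends do not clash. If the ends are not on opposite sides of level $0$, there are at most $2^r$ such paths.

Otherwise let the end levels be $-i_1<0<i_2$, and put $j=\min\{i_1,i_2\}$. Then $j<q$, since $j\ge q$ would give a triangle. Build the path by starting from $v$ and first completing a side that contains $v$. There are at most two choices at each step. On the other side, the first $j$ steps are forced, because the labels must agree. This leaves at most $2^{i_1+i_2-j}\le2^r$ paths. By Claim 1, $B(v)\le(2r+1)^22^r$.

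For a backbone vertex $v$, let $B^+(v)$ be the sum, over ordered pairs of backbone vertices, of the fraction of their shortest paths that contain $v$. Here the two vertices may coincide and $v$ may be an end. By Claim 1 these paths stay in the backbone. Each has $O(q)$ vertices, since it flips no bit twice and never returns to a port it has left. Hence $\sum_vB^+(v)\le4^\rho q^{O(1)}$.

Translations of $\{0,1\}^\rho$ are automorphisms of the backbone, so $B^+(\pi,\omega)$ does not depend on $\omega$. It follows that $B^+(v)\le2^\rho q^{O(1)}$. A shortest path that meets the backbone has no internal main vertex, and each backbone vertex has at most one main neighbor. By (∗), $B(v)\le4B^+(v)$. This proves the claim.

**Claim 3.** *Suppose that for some vertex $a$ of $\Gamma$ there is exactly one vertex $(0,bc)$ that is not switched off and for which $abc$ is a triangle. Then that vertex has betweenness at least $2^{r+g}$.*

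Take $s$ of level $-r$ and $t$ of level $r$, both with label $a$. There are $2^{2(r-q)}=2^{r+g}$ such pairs. A monotone $s$–$t$ path exists, and every such path passes through $(0,bc)$. Its weight is $2r(U+\rho+1)<2rU+P$.

Now consider an $s$–$t$ path whose interior lies in the backbone. It pays at least $2rU$ for its changes of height. Either it changes port, or it uses a single port, which $s$ and $t$ cannot both fit. So its weight is at least $2rU+P$. By Claim 1, every shortest $s$–$t$ path passes through $(0,bc)$. This proves the claim.

*Removing the weights.* Replace each edge of weight $w$ by a path of $2w$ unit edges. The resulting graph is connected, has degeneracy at most $2$, and has $2^rq^{O(1)}$ vertices. The betweenness of an old vertex does not decrease, so Claim 3 remains true.

Claim 2 also remains true. A given old vertex can be the first old vertex of a path for only $q^{O(1)}$ starting points, and the last for only $q^{O(1)}$ end points. Suppose that $\Gamma$ has no triangle. By (∗) and Claim 2, the fractions of shortest paths that contain a given old vertex, possibly as an end, sum to at most $2^rq^{O(1)}$ over all pairs. A path through a new vertex either contains an end of its subdivided edge or lies inside that edge. The latter concerns only $q^{O(1)}$ pairs. All betweenness values are therefore at most $2^rq^{c_0}$, for an absolute constant $c_0$.

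*The reduction.* Let $F\ge1$ be the approximation factor. Choose the least $g$ with $2^g>F^2q^{c_0}$. Then $g=O(\log q)$, the graph has $N^2\log^{O(1)}N$ vertices, and the assumed algorithm distinguishes the situations of Claims 2 and 3.

We obtain the uniqueness needed in Claim 3 by isolation, in the manner of [21]. For each $j=1,\dots,2q+1$, build a graph in which every vertex of level $0$ is additionally switched off with probability $1-2^{-j}$, independently. If $\Gamma$ has no triangle, Claim 2 applies to all these graphs.

Otherwise fix a vertex $a$ in a triangle, and let $M\ge1$ be the number of ordered pairs $(b,c)$ that complete it to a triangle. For some $j$ we have $y=M2^{-j}\in(1/4,1/2]$. Exactly one of these $M$ vertices of level $0$ then survives with probability at least $y(1-y)\ge3/16$. Repeat the construction $O(\log N)$ times for each $j$, and amplify each call by taking the median of $O(\log N)$ runs. This decides with bounded error whether $\Gamma$ has a triangle. ∎

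### 6.2 The dependence on $K$

In the Orthogonal Vectors problem we are given $\mathcal X,\mathcal Y\subseteq\{0,1\}^d$, each of size $N$. The question is whether $x\cdot y=0$ for some $x\in\mathcal X$ and $y\in\mathcal Y$. The hypothesis *in moderate dimension* states that no randomized algorithm solves this in time $N^{2-\eta}d^{O(1)}$ for any $\eta>0$.

**Theorem 3.** *Orthogonal Vectors reduces in time $O(Nd)$ to computing a top-$(d+2)$ $\frac12$-approximation in an unweighted directed acyclic graph with $O(Nd)$ vertices and edges. Hence, under the hypothesis in moderate dimension, no algorithm computes top-$K$ $\frac12$-approximations in time $K^{O(1)}m^{2-\eta}$ for any $\eta>0$.*

*Proof.* Create vertices $c_0,\dots,c_d$, two vertices $x,x'$ for each $x\in\mathcal X$, and three copies of each $y\in\mathcal Y$. Add the edges $x\to x'\to c_0$, and an edge from $c_0$ to every copy of every $y$. For $i\ge1$, add $x\to c_i$ if $x_i=1$, and add edges from $c_i$ to the copies of $y$ if $y_i=1$. Finally, give every $c_i$ four new in-neighbors, and give every $c_i$ with $i\ge1$ one new out-neighbor.

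Each of the $d+1$ vertices $c_i$ has betweenness at least $4$. The vertex $x'$ is internal to the only path from $x$ to $c_0$. The path from $x$ through $x'$ to a copy of $y$ is shortest exactly when $x\cdot y=0$, and it is then unique. Thus

$$B(x')=1+3\,|\{y\in\mathcal Y:x\cdot y=0\}|.$$

All other vertices are sources or sinks. So $B(v_{d+2})=1$ if there is no orthogonal pair, and $B(v_{d+2})\ge4$ otherwise. The $(d+2)$-th largest estimate is at most $3/2$ in the first case and at least $2$ in the second. ∎

## 7 Conclusions

For constant relative error and $K$ up to a small multiple of $\log n$, the top-$K$ betweenness problem can be solved in truly subquadratic time on every sparse graph with positive weights. No assumption is needed on the size of the centralities, the diameter, the degrees or the uniqueness of shortest paths. For bounded degeneracy and $K=o(\log n)$ our exponent is $3/2$, and lowering it would give truly subcubic triangle detection.

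Two questions remain. On sparse graphs of large degeneracy there is a gap between our exponent $5/3$ and the barrier at $3/2$. We also do not know whether fast matrix multiplication can be used to pass that barrier.
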